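# LTLf Synthesis on Golog Programs with Object-Wise Nondeterministic Effects and Bounded Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LTLf synthesis for Golog programs whose actions may affect unboundedly many objects, with the environment choosing the outcome for each object separately. We extend acyclic action theories over C², the two-variable logic with counting, by unary fluents with such effects. During execution, these fluents may be inspected only without counting, and related only along a fixed containment forest of bounded height. For ground actions and fully observing policies, we show that synthesis is decidable, both over finite and over countably infinite worlds. The finite worlds in which the agent wins are defined by a computable C² sentence, and a computable finite table provides winning policies for all of them. The proof uses the dual Ramsey theorem to solve a nested version of the population control problem. Allowing counting on the new fluents, unbounded height, or two containers per object makes synthesis undecidable.

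## 1 Introduction

An action that affects many objects rarely affects all of them alike. When a robot drops a box, some of the fragile items break. When it runs a dishwasher, some dishes in each rack come out clean. The robot's designer may know neither the number of racks nor the number of dishes in each, and would like one policy that works for all these numbers and all outcomes.

Golog (Levesque et al. 1997) is well suited to describing such domains, because its action theories are first-order. Hofmann and Claßen (2025) showed that LTLf synthesis for Golog programs is decidable for ground actions and acyclic theories over C². Their setting has both a nondeterministic environment and non-local effects, but keeps the two apart. The environment chooses among finitely many actions, and each action is deterministic. In their warehouse domain, the environment decides whether an unprotected box is dropped, and then *all* fragile items in it break.

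We ask what happens when the environment also decides *which* objects are affected. This changes the nature of the problem. An agent may win in every finite world and lose in an infinite one. The number of steps it needs may grow with the world, which cannot happen in the finite arena of Hofmann and Claßen.

We add unary *volatile* fluents, whose new extensions the environment chooses subject to an outcome axiom. Objects are nested in a fixed containment forest of bounded height. During execution, volatile fluents are inspected without counting and related only along this forest. The other fluents keep their acyclic C² effects, and the initial theory may use full C² on all fluents. For ground actions and fully observing policies, we obtain the following results.

1. The finite worlds in which the agent wins are defined by a computable C² sentence. Hence synthesis over finite worlds is decidable (Theorem 3).
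2. A finite table of *seniority strategies* wins in all these worlds. Such a strategy fixes an order on the objects and observes in which order the different kinds of objects first occur in each container (Theorems 2 and 3).
3. Synthesis over countably infinite worlds is decidable (Theorem 4). The decidability result of Hofmann and Claßen is the case without volatile fluents.
4. Both problems become undecidable if volatile fluents may be counted, the height is unbounded, or an object may have two containers (Theorem 1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 develops the decision procedures, Section 5 works through an example, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Decidability results for Golog usually rest on a finite abstraction. Acyclic theories generate only finitely many accumulated effects (Zarrieß and Claßen 2016), and bounded theories limit the number of fluent tuples in each situation (De Giacomo, Lespérance, and Patrizi 2016). In the nondeterministic situation calculus (De Giacomo and Lespérance 2021), outcomes are selected by a reaction parameter. In our setting, a reaction is a tuple of arbitrary sets of objects.

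Choices of this kind appear in *first-order safety games* (Seidl, Müller, and Finkbeiner 2020). With monadic predicates, these games are decidable if only one player chooses sets and equality is restricted. They are undecidable if both players choose sets or equality is unrestricted, and Theorem 1(a) adapts the latter result. Our problem also involves binary relations, a C² initial theory, and a liveness condition.

The closest work is *population control* (Bertrand et al. 2019). A controller applies one action to $m$ copies of an automaton, an adversary resolves the nondeterminism of each copy, and the controller must synchronize the copies for every $m$. This problem is EXPTIME-complete. Related questions have been studied for random populations (Gimbert, Mascle, and Totzke 2024) and explorable automata (Hazard, Idir, and Kuperberg 2024). These populations are flat, and population control is a case of Theorem 2 with height one. Its known solution uses strategies that observe only which transitions were taken by some copy. Proposition 1 shows that such strategies are insufficient at height two.

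We borrow several general ideas. Ramsey theorems have been used to make functions and solutions invariant with respect to an order (Bodirsky, Pinsker, and Tsankov 2013; Klin et al. 2015). We do this for positional strategies, using the dual Ramsey theorem (Graham and Rothschild 1971). Bertrand et al. (2025) apply the classical Ramsey theorem to a different kind of population game. Our test of a strategy follows the computation of reachability on finitely many orbits (Bojańczyk, Klin, and Lasota 2014). Our search for a cutoff follows Valk and Jantzen (1985).

## 3 Preliminaries

We recall the setting of Hofmann and Claßen (2025), phrased in terms of states.

### Worlds and C²

Fluents are predicates of arity at most two. A *state* interprets the fluents over a nonempty countable domain, with distinct constants denoting distinct objects. We identify a *world* with its initial state. Hofmann and Claßen use a countably infinite domain, and we also consider finite ones.

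Satisfiability and finite satisfiability are decidable for C² (Grädel, Otto, and Rosen 1997). They remain decidable with the quantifier $\exists^\infty$, "there are infinitely many" (Benedikt, Kostylev, and Tan 2020, Corollary 5). Constants can be replaced by singleton predicates, and passing to a countable elementary substructure preserves $\exists^\infty$. So we can decide whether such a sentence holds in some finite world, and whether it holds in some infinite world.

### Basic Action Theories

Fix a finite set $\mathcal A$ of ground actions, with a subset $\mathcal A_E$ of environment actions. A basic action theory has a finite *initial theory* $\mathcal D_0$ in C² and, for each fluent $F$ and action $\alpha$, a *successor state axiom* (SSA)

$$\Box[\alpha]F(\vec x)\equiv \bigvee_i(\varepsilon_i^+\wedge\kappa_i^+)\ \vee\ F(\vec x)\wedge\neg\bigvee_j(\varepsilon_j^-\wedge\kappa_j^-).$$

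The right-hand side is evaluated before $\alpha$ and gives the value of $F$ afterwards. The *effect descriptors* $\varepsilon$ are C² formulas with free variables among $\vec x$. The *context conditions* $\kappa$ are C² sentences. Draw an edge from $F$ to each fluent that occurs in one of its descriptors. The SSAs are *acyclic* if this graph is.

### Golog Programs

A program $\delta$ is built from ground actions and tests $\phi?$ by sequence, choice, interleaving, and iteration. Its semantics is captured by a finite, computable *characteristic graph* (Claßen and Lakemeyer 2008). The nodes are the remaining programs $\rho$, each with a termination condition. An edge $\rho\xrightarrow{\alpha:\psi}\rho'$ permits $\alpha$ when the guard $\psi$ holds. Guards and termination conditions are Boolean combinations of tests.

A *configuration* $(s,\rho)$ is *final* if the state $s$ satisfies the termination condition of $\rho$. An action is *enabled* in it if the action labels an edge from $\rho$ whose guard holds in $s$.

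### LTLf

A goal $\Phi$ is an LTLf formula with sentences as atoms, evaluated on nonempty finite sequences of states. It can be translated into a deterministic finite automaton (DFA) that reads the truth values of its atoms (De Giacomo and Vardi 2015).

## 4 Approach

We split the fluents into *determinate* and *volatile* ones. Volatile fluents are unary. The determinate fluent $\mathit{In}(x,y)$ says that $x$ is directly inside $y$, and no action changes it.

A world has *height at most $h$* if every object is directly inside at most one object and there is no chain $\mathit{In}(o_1,o_2),\dots,\mathit{In}(o_h,o_{h+1})$. This is expressible in C². It does not bound the number of containers or their contents.

**Definition 1 (Qualitative Formula).** Qualitative formulas are given by

$$\begin{aligned}\eta(x)::={}&\psi(x)\mid V(x)\mid\neg\eta(x)\mid\eta(x)\wedge\eta(x)\mid\exists y.\,\eta(y)\\&\mid\exists y.(\mathit{In}(y,x)\wedge\eta(y))\mid\exists y.(\mathit{In}(x,y)\wedge\eta(y)).\end{aligned}$$

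Here $V$ is volatile, and $\psi$ is any C² formula over determinate fluents with no free variable other than $x$. A *qualitative sentence* is a Boolean combination of sentences $\exists x.\,\eta(x)$.

Every C² sentence over determinate fluents is equivalent to a qualitative sentence. The definition thus restricts only the use of volatile fluents.

**Definition 2 (Volatile Theory).** A volatile theory of height $h$ consists of:

1. a finite C² theory $\mathcal D_0$ over all fluents, which includes the statement that the height is at most $h$;
2. acyclic SSAs for the determinate fluents, whose descriptors mention only determinate fluents and whose context conditions are qualitative sentences;
3. for each action $\alpha$, an *outcome axiom* $O_\alpha$, which is a qualitative sentence that may also use a primed copy $V'$ of each volatile fluent.

A state $s'$ is an *$\alpha$-outcome* of $s$ if it has the same domain and constants, its determinate fluents are given by the SSAs, and $O_\alpha$ holds in $s$ when each $V'$ is read as the extension of $V$ in $s'$.

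For example, the following axiom lets the environment break any set of fragile items in box $b$:

$$\forall x.\,(\mathit{Broken}(x)\supset \mathit{Broken}'(x))\wedge\big(\mathit{Broken}'(x)\supset \mathit{Broken}(x)\vee(\mathit{Fragile}(x)\wedge \mathit{In}(x,b))\big).$$

An outcome axiom is an assumption about the environment. If it cannot be met, no execution continues through that action.

A *history* in $w$ is a sequence of configurations and actions starting at $(w,\delta)$. Each step follows an edge with a true guard and leads to an outcome of that edge's action.

**Definition 3 (Policy).** A set $U$ of enabled actions is *valid* in a configuration if it contains all enabled environment actions, and is nonempty unless the configuration is final. A *policy* for $w$ assigns a valid set to every finite history that follows its earlier choices. Such a history is *quiescent* if it ends in a final configuration and is assigned a subset of $\mathcal A_E$. The policy is *winning* if:

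1. every quiescent history satisfies $\Phi$;
2. every infinite history that follows the policy has infinitely many quiescent prefixes.

A world is *won* if it has a winning policy.

**Definition 4 (Synthesis Problem).** The input is a volatile theory with its height $h$, a program, and a goal, where all tests and goal atoms are qualitative sentences. The *finite* synthesis problem asks whether all finite models of $\mathcal D_0$ are won. The *infinite* synthesis problem asks this for all countably infinite models.

The policies of Hofmann and Claßen also take the world as an argument. Their problem is therefore an instance of the infinite problem, with no volatile fluents and a fresh, empty relation $\mathit{In}$.

Three natural relaxations of our definitions are undecidable:

**Theorem 1.** *Both synthesis problems become undecidable under each of the following changes:*

- *(a) tests may use $\exists^{=1}x.\,V(x)$ for volatile $V$;*
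- *(b) the containment forest may have unbounded height;*
- *(c) an object may be directly inside two objects, even if $\mathit{In}$ has no chain of two edges.*

We now turn to the unrelaxed problems. We first translate them into games on trees. We then solve these games on infinite families of trees, and show that finitely many families suffice.

### Game Arena

All trees are rooted, countable, and of height at most $h$. The *support* of a labelled tree consists of its root label and the *set* of supports of its child subtrees. Over a finite alphabet there are finitely many supports. For labelings $c,c'$ of one tree, $(c,c')$ denotes the labeling by pairs.

**Definition 5 (Tree Game).** A tree game has a finite set $Q$ of labels, a subset $B\subseteq Q$, a finite nonempty set $\mathcal U$ of decisions, and for each $u\in\mathcal U$ a set $M_u$ of supports over $Q\times Q$.

It is played on a tree with an initial $Q$-labeling. At labeling $c$, the agent chooses $u\in\mathcal U$. The environment then chooses a labeling $c'$ of the same tree such that the support of $(c,c')$ lies in $M_u$. The agent wins a play if the environment cannot move or the root label is in $B$ infinitely often. A labelled tree is *won* if the agent has a winning strategy on it.

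A world yields a tree by placing its uncontained objects below a new root.

**Lemma 1.** *From an input of the synthesis problem one can compute a tree game, a label $q_0$, and C² formulas $\lambda_q(x)$, $q\in Q$, that partition every world, with the following property. Let $w$ have height at most $h$, and let $\mathrm{tree}(w)$ be its tree, labelled by $q_0$ at the root and by the $\lambda_q$ elsewhere. Then the winning policies for $w$ correspond to the winning strategies on $\mathrm{tree}(w)$.*

A *cover* $f:T'\to T$ maps root to root and maps the children of each node $t$ *onto* the children of $f(t)$. For labelled trees, we write $T\sqsubseteq T'$ if there is a label-preserving cover $T'\to T$. Intuitively, $T'$ has additional copies of some subtrees. Such covers preserve supports, so the environment can let all copies behave alike:

**Lemma 2.** *If $T\sqsubseteq T'$ and $T'$ is won, then $T$ is won.*

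**Lemma 3.** *The relation $\sqsubseteq$ is a well-quasi-order on countable $Q$-labelled trees of height at most $h$.*

### Templates and Seniority

**Definition 6 (Template).** A template $K$ is a finite $Q$-labelled tree in which some non-root nodes are *starred*. For a child $k$ of the root, let $K_k$ be the subtemplate at $k$.

An *instance* of $K$ consists of a root and, for each $k$, a nonempty finite sequence of instances of $K_k$, called the *$k$-family*. This sequence has length one if $k$ is unstarred. Nodes inherit their initial labels from $K$.

We write $K[m]$ for the instance in which all starred families, at every depth, have length $m$. In the tree $K[\infty]$, they are all countably infinite.

**Definition 7 (Summary).** Let $c$ label an instance of $K$ over a finite alphabet $\Lambda$. Its summary $\mathrm{sum}(c)$ consists of the root label and, for each $k$, the list of summaries of the members of the $k$-family, keeping only the first occurrence of each. The finite set of all summaries is $\Sigma_\Lambda$.

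A *seniority strategy* for $K$ is a map $\sigma:\Sigma_Q\to\mathcal U$. At labeling $c$, it chooses $\sigma(\mathrm{sum}(c))$.

For example, a rack whose dishes are dirty, dirty, clean, dirty has the list (dirty, clean). The racks in turn are summarized by listing their distinct summaries in order of first occurrence.

**Theorem 2.** *Given a tree game and a template $K$, it is decidable whether all instances of $K$ are won. If they are, a single seniority strategy wins on all of them, and one can be computed.*

The idea is to take a positional winning strategy on a very large instance and regard it as a colouring of the labelings. The dual Ramsey theorem groups the nodes into blocks such that, while each block moves as one node, the strategy depends only on the summary. This leaves finitely many candidate strategies. Each can be tested on all instances at once by a fixpoint computation.

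Infinite families are easier to handle, since the environment never runs out of objects:

**Lemma 4.** *Given a tree game and a template $K$, it is decidable whether $K[\infty]$ is won.*

### Types

The models of a C² theory need not form finitely many template families. For instance, the theory may require equally many racks and trays. We therefore determine the set of won trees independently of $\mathcal D_0$.

**Definition 8 ($N$-Type).** For $N\ge1$, the $N$-type of a labelled tree consists of its root label and the number of child subtrees of each $N$-type, with numbers capped at $N$.

The template $K_\tau$ of an $N$-type $\tau$ has the root label of $\tau$. For each child type $\tau'$ with number $j$, it has $j$ copies of $K_{\tau'}$ below the root. If $j=N$, the root of one of these copies is starred.

**Lemma 5.** *For each $N$ there are finitely many $N$-types, and each $N$-type $\tau$ satisfies the following.*

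1. *The finite trees of type $\tau$ are exactly the instances of $K_\tau$, with their order forgotten.*
2. *$K_\tau[\infty]$ has type $\tau$, and every tree $T$ of type $\tau$ satisfies $K_\tau[1]\sqsubseteq T\sqsubseteq K_\tau[\infty]$.*
3. *If no node of $T_0$ has more than $N$ children, then $T_0\sqsubseteq T$ holds for all trees $T$ of type $\tau$ or for none.*
4. *On worlds of height at most $h$, a computable C² sentence $\chi_\tau$ expresses that $\mathrm{tree}(w)$ has type $\tau$.*

### Synthesis

Algorithm 1 searches for a *cutoff*, that is, an $N$ such that the winner on a finite tree depends only on its $N$-type.

> **Algorithm 1: Computing the won finite worlds**
>
> For $N=1,2,\dots$:
>
> 1. By solving finite games, compute the set $W$ of $N$-types $\tau$ such that $K_\tau[1]$ is won.
> 2. For each $\tau\in W$, use Theorem 2 to test whether all instances of $K_\tau$ are won.
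> 3. If all tests succeed, return $\chi=\bigvee_{\tau\in W}\chi_\tau$ and a winning seniority strategy $\sigma_\tau$ for each $\tau\in W$.

To use the output, the agent determines the type $\tau$ of its initial tree. It arranges the objects in any way as an instance of $K_\tau$ and follows $\sigma_\tau$.

**Theorem 3.** *For every input as in Definition 4, Algorithm 1 terminates. A finite world of height at most $h$ is won iff it satisfies the returned C² sentence $\chi$, and the returned strategies give winning policies for all these worlds. In particular, the finite synthesis problem is decidable.*

The won infinite worlds need not be first-order definable (Proposition 1). Compactness nevertheless yields a decision procedure:

**Theorem 4.** *The infinite synthesis problem of Definition 4 is decidable.*

## 5 Example: Dishwasher Robot

The environment distributes racks of dishes over two lanes, and the robot washes one lane. Every unfinished rack in that lane gains at least one clean dish. All dishes in the other lane are splashed and become dirty. The robot wants one completely clean rack.

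**Initial situation:** The height is at most two. The racks are the uncontained objects, and each contains at least one dish. The volatile fluents $\mathit{Left}$ and $\mathit{Clean}$ are empty.

**Outcome axioms:** The environment action $\mathit{sort}$ preserves $\mathit{Clean}$ and makes $\mathit{Left}$ an arbitrary set of racks. The agent actions $\mathit{washL}$ and $\mathit{washR}$ preserve $\mathit{Left}$. Let $\mathit{Sel}$ stand for $\mathit{Left}$ and $\neg\mathit{Left}$, respectively, and let $\mathit{Wet}(x)$ abbreviate $\exists y.(\mathit{In}(x,y)\wedge \mathit{Sel}(y))$. Both actions satisfy

$$\begin{aligned}
&\forall x.\,(\mathit{Clean}'(x)\supset \mathit{Wet}(x))\wedge(\mathit{Clean}(x)\wedge \mathit{Wet}(x)\supset \mathit{Clean}'(x)),\\
&\forall y.\,\mathit{Sel}(y)\wedge\exists x.(\mathit{In}(x,y)\wedge\neg \mathit{Clean}(x))\supset\exists x.(\mathit{In}(x,y)\wedge\neg \mathit{Clean}(x)\wedge \mathit{Clean}'(x)).
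\end{aligned}$$

**Program:** Let $\mathit{Done}$ say that some rack contains only clean dishes. The program is

$$(\neg \mathit{Done}?;\ \mathit{sort};\ (\mathit{washL}\mid \mathit{washR}))^*;\ \mathit{Done}?$$

**Specification:** $\mathcal F\,\mathit{Done}$.

**Results:** Call a strategy *support-based* if it depends only on the sequence of supports of the moves $(c,c')$ so far. At height one, these supports are the transfer graphs of Bertrand et al. (2019), who show that such strategies suffice for population control.

**Proposition 1.** *In this domain:*

1. *Every finite world is won by always washing the lane of the first rack, but no bound on the number of steps holds across all finite worlds.*
2. *No support-based strategy wins with four racks of three dishes each.*
3. *No first-order sentence defines the won worlds among the infinite models of the initial theory.*

So unbounded memory of supports is not enough here, whereas a fixed order on the racks is.

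## 6 Conclusion

LTLf synthesis for acyclic C² Golog programs remains decidable when the environment resolves effects object by object, provided the affected fluents are unary and inspected qualitatively along a fixed forest of bounded height. Over finite worlds, the weakest initial condition under which the agent wins is itself a computable C² sentence.

We have not implemented the procedures, and we give no complexity bound for them, since their termination rests on a well-quasi-order. Bounding the cutoff is a natural next step. Another is to let objects move between unnamed containers.

## A Proofs

### Proof of Theorem 1

We reduce from non-halting of two-counter machines that start with zero counters and decrement only positive counters. The control state is stored in nullary determinate fluents $\mathit{At}_j$, set by actions $\mathit{goto}_j$. The volatile fluents are $C_1,C_2,V$. The action $\mathit{shake}$ chooses $V$ arbitrarily and changes nothing else. All other actions are deterministic.

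Increments and decrements are translated into the first program below, and zero tests into the second:

$$\mathit{At}_j?;\mathit{shake};(\mathit{ok}?;\mathit{update};\mathit{goto}_l\mid\neg \mathit{ok}?),\qquad \mathit{At}_j?;(\mathit{zero}?;\mathit{goto}_l\mid\neg \mathit{zero}?;\mathit{goto}_{l'}).$$

The program $\delta$ iterates the choice among these, and $\Phi=\mathcal G\neg \mathit{At}_{\mathrm{halt}}$. All actions belong to the environment. The program never blocks in a non-final configuration, and it is final at least once every three actions. So there is exactly one policy, and it wins iff no history reaches the halting state.

*(a)* Counter $i$ is $|C_i|$, and both sets are initially empty. For an increment, $\mathit{ok}$ says that $V$ is a singleton disjoint from $C_i$, and $\mathit{update}$ adds it to $C_i$. For a decrement, $\mathit{ok}$ says that $V$ is a singleton inside $C_i$, and $\mathit{update}$ removes it. The zero test is $\neg\exists x.\,C_i(x)$.

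*(b)* Let $S=\mathit{In}$. The initial theory says that $S$ is a partial injection, that the constant $o$ has no $S$-predecessor, and that $C_1=C_2=\{o\}$. The value $n$ is represented by $\{S^n(o)\}$, and the zero test is $C_i(o)$. For an increment, $\mathit{ok}$ is

$$(\exists x.\,V(x))\wedge\forall x.\big(V(x)\equiv\exists y.(S(y,x)\wedge C_i(y))\big).$$

A decrement uses $S(x,y)$ instead. In both cases, $\mathit{update}$ copies $V$ to $C_i$.

*(c)* Add unchanging determinate fluents $P_j$, $j\in\mathbb Z_4$, and repeat (b) with

$$S(x,y)=\bigvee_j P_j(x)\wedge P_{j+1}(y)\wedge(\mathit{In}(x,y)\vee \mathit{In}(y,x)).$$

Distributing the quantifiers over the disjunctions makes the tests qualitative. To obtain an $S$-path $o_0,\dots,o_n$, put $o_i$ in $P_{i\bmod4}$ and put each even-indexed object inside its neighbours on the path. Then $\mathit{In}$ has no chain of two edges.

In each case, every history in every model simulates a prefix of the machine's run. If the machine halts, a large enough finite model lets the environment complete the run. Adding isolated objects gives an infinite such model. ∎

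### Proof of Lemma 1

*Determinate fluents.* We use the finiteness argument of Zarrieß and Claßen (2016). By induction along the acyclic dependency graph, define finite sets $X_F$ and $Y_F$ of C² formulas for each determinate $F$:

- $X_F$ contains $F(\vec x)$ and every formula obtained from a descriptor of $F$ by substituting a member of $Y_G$ for each fluent $G$.
- $Y_F$ contains one Boolean combination of $X_F$ for each Boolean function on $X_F$.

Substitution stays within C² after renaming bound variables. Let $\Theta=\prod_FY_F$. Say that $\theta\in\Theta$ *describes* a state $s$ if, for each $F$, the formula $\theta(F)$ defines in $w$ the extension of $F$ in $s$.

The element $\theta_0$ representing the identity describes $w$. Suppose $\theta$ describes $s$. In the SSA for $F$ and $\alpha$, replace the context conditions by their truth values in $s$, and apply $\theta$. The result is a Boolean combination of $X_F$. Hence all $\alpha$-outcomes of $s$ are described by one $\theta'\in\Theta$, computable from $\theta$, $\alpha$, and these truth values.

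*Labels.* The label of an object $o$ has two parts. The static part records whether $w\models\psi[\theta](o)$, for each $\theta\in\Theta$ and each determinate formula $\psi(x)$ used in a qualitative sentence of the input. The dynamic part records the volatile fluents true of $o$. Initial labels are thus defined by C² formulas $\lambda_q$.

The root label is either $\bot$ or a tuple consisting of:

- the last action;
- a description $\theta$ of the current state;
- the remaining program $\rho$;
- the DFA state $d$ reached before reading the current state;
- a bit $b$.

The label $q_0$ has a dummy action, $\theta_0$, $\delta$, the initial DFA state, and $b=0$. Let $B$ be the set of root labels with $b=1$. For root labels $q$, let $\lambda_q$ be false.

*Evaluation.* Qualitative formulas can be evaluated on the labelled tree. Quantifiers range over non-root nodes, $\mathit{In}$ is the parent relation among them, and $\psi(x)$ is read from the static part using the root's $\theta$.

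A cover is surjective, preserves depth and parents, and maps children onto children. By induction on formulas, a label-preserving cover therefore preserves truth at every node. Every labelled tree covers its support, viewed as a finite tree. So the truth of a qualitative sentence is computable from the support. The same holds for outcome axioms on pair labelings.

*Moves.* The decisions are the sets $U\subseteq\mathcal A$. Let $d'$ be the DFA state after reading the current state. Let $b'=1$ iff the configuration is final and $U\subseteq\mathcal A_E$.

If the root label is $\bot$, or $U$ is invalid, or $b'=1$ and $d'$ rejects, then the only move sets the root label to $\bot$.

Otherwise, a move selects some $\alpha\in U$ and an edge $\rho\xrightarrow{\alpha:\psi}\rho'$ with a true guard. It preserves the static parts, changes the dynamic parts so that $O_\alpha$ holds, and sets the root label to $(\alpha,\theta',\rho',d',b')$. Labelings that confuse root and object labels have no moves.

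All these conditions are computable from the support of $(c,c')$, which defines $M_U$. Plays that avoid $\bot$ correspond exactly to histories with valid choices whose quiescent prefixes satisfy $\Phi$. Plays that reach $\bot$ are lost, and visits to $B$ record the quiescent prefixes. So winning strategies and winning policies correspond. ∎

### Proof of Lemma 2

Let $f:T'\to T$ be the cover. A play $c_0,c_1,\dots$ on $T$ lifts to $c_0\circ f,c_1\circ f,\dots$ on $T'$. The lift has the same move supports and root labels. The agent wins on $T$ by consulting its winning strategy on the lifted play. ∎

### Proof of Lemma 3

Let $T_j$ and $T'_i$ be the child subtrees of $T$ and $T'$. Then $T\sqsubseteq T'$ iff the root labels agree and:

- (i) there is an injection $e$ with $T_j\sqsubseteq T'_{e(j)}$ for all $j$;
- (ii) for every $i$ there is a $j$ with $T_j\sqsubseteq T'_i$.

Indeed, a cover gives (ii), and choosing preimages gives (i). Conversely, map $T'_{e(j)}$ to $T_j$ and use (ii) for the other subtrees.

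We use standard facts on better-quasi-orders, or bqos (Nash-Williams 1965, 1968). Every bqo is a well-quasi-order. Finite quasi-orders and finite products of bqos are bqos. Transfinite sequences over a bqo form a bqo under embedding. Subsets of a bqo form a bqo under domination, where each element of the first set lies below an element of the second. Finally, a quasi-order is a bqo if it has a map $p$ into a bqo such that $p(x)\le p(y)$ implies $x\le y$.

We show by induction on the height bound that $\sqsubseteq$ is a bqo. Height zero is immediate. For the step, let $D(T)$ be the set of trees of height less than $h$ that lie above no $T_j$. Map $T$ to its root label, an enumeration of its child subtrees, and $D(T)$.

An embedding of the enumerations gives (i). Since $D(T')$ is downward closed, domination gives $D(T)\subseteq D(T')$. As $T'_i\notin D(T')$, we get $T'_i\notin D(T)$, which is (ii). ∎

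### Lemmas for Theorem 2

Write $[n]=\{1,\dots,n\}$. A surjection $g:[n]\to[m]$ is *rigid* if $\min g^{-1}(j)$ increases with $j$. Rigid surjections are closed under composition. The *list* of a word consists of its distinct letters in order of first occurrence. If $g$ is rigid, the words $v$ and $v\circ g$ have the same list.

A *rigid map* $J\to I$ between instances of $K$ is defined recursively. For each $k$, it consists of a rigid surjection $g_k$ between the positions of the two $k$-families, and a rigid map from each member $i$ to member $g_k(i)$. Rigid maps are covers and preserve initial labels. Note that a summary is itself a labelled instance.

**Lemma 6.**

1. *If $f$ is rigid, then $\mathrm{sum}(c\circ f)=\mathrm{sum}(c)$.*
2. *If a labeling $c$ of $I$ has summary $(S,a)$, then $c=a\circ f$ for some rigid $f:I\to S$.*
3. *For each instance $I$ and all large enough $m$, there is a rigid map $K[m]\to I$.*
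4. *If labelings $c_1$ of $I_1$ and $c_2$ of $I_2$ have the same summary, then there are an instance $J$ and rigid maps $f_1:J\to I_1$ and $f_2:J\to I_2$ with $c_1\circ f_1=c_2\circ f_2$.*

*Proof.* Each part is by induction on $K$.

(1) If the $k$-family has the word of summaries $v$ under $c$, then it has the word $v\circ g_k$ under $c\circ f$.

(2) Send each member of a family to the position of its summary in the list.

(3) For a target family of length $\ell\le m$, use $i\mapsto\min(i,\ell)$.

(4) Fix $k$. The two $k$-families have a common list of summaries, say of length $r$. Let its $\ell$-th entry first occur at positions $a_\ell$ and $b_\ell$, respectively. Let $a_{r+1}$ and $b_{r+1}$ be the family lengths plus one. For $\ell=1,\dots,r$, write down the following pairs:

- first $(a_\ell,b_\ell)$;
- then, for increasing $i$ with $a_\ell<i<a_{\ell+1}$, the pair $(i,b_t)$, where entry $t$ is the summary at $i$;
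- then, for increasing $j$ with $b_\ell<j<b_{\ell+1}$, the pair $(a_t,j)$, where entry $t$ is the summary at $j$.

In the last two cases $t\le\ell$, so both projections of this sequence are rigid surjections. Each pair names two members with equal summaries. Applying the induction hypothesis to each pair gives the $k$-family of $J$. For unstarred $k$ there is only one pair. ∎

By parts 1 and 2, the summary of a labeling determines its support. For labelings by tuples, it also determines the summary of each projection.

The *dual Ramsey theorem* (Graham and Rothschild 1971) states the following. For all $\ell\le m$ and $r$, there is an $n$ such that every $r$-colouring of the rigid surjections $[n]\to[\ell]$ admits a rigid surjection $g:[n]\to[m]$ for which all $e\circ g$, with $e:[m]\to[\ell]$ a rigid surjection, have the same colour.

**Lemma 7.** *For each finite alphabet $\Lambda$ and all $m,r$, there is an $n$ with the following property. For every $r$-colouring $\gamma$ of $\Lambda^n$, there is a rigid surjection $g:[n]\to[m]$ such that $\gamma(v\circ g)$ depends only on the list of $v\in\Lambda^m$.*

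*Proof.* Each word factors uniquely as $a\circ e$, where the injection $a:[\ell]\to\Lambda$ is its list and $e$ is a rigid surjection. Let $L=\min(m,|\Lambda|)$ and $n_0=m$. For $\ell=1,\dots,L$, obtain $n_\ell$ from the dual Ramsey theorem for $\ell$, $n_{\ell-1}$, and $r^{|\Lambda|^\ell}$ colours. Put $n=n_L$.

Given $\gamma$, choose $g_\ell:[n_\ell]\to[n_{\ell-1}]$ for $\ell=L,\dots,1$ in turn, using the colouring

$$e\mapsto\big(\gamma(a\circ e\circ g_{\ell+1}\circ\dots\circ g_L)\big)_{a:[\ell]\to\Lambda}.$$

Let $g=g_1\circ\dots\circ g_L$. If $e:[m]\to[\ell]$ is rigid, so is $e\circ g_1\circ\dots\circ g_{\ell-1}$. By the choice of $g_\ell$, the colour $\gamma(a\circ e\circ g)$ is therefore independent of $e$. ∎

We also need the usual product argument. Let $X$ be a finite set with an equivalence relation. An *$r$-solution* for $X$ is a finite set $Y$ with a set $\mathcal H$ of maps $X\to Y$, such that for every $r$-colouring $\gamma$ of $Y$, some $\varphi\in\mathcal H$ makes $\gamma\circ\varphi$ constant on each class.

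**Lemma 8.** *Suppose each of $X_1,\dots,X_n$ is given an $r$-solution for every $r$. Then for every $r$, some product of given solutions is an $r$-solution for $\prod_iX_i$ with the componentwise equivalence.*

*Proof.* For $i=1,\dots,n$ in turn, take the given solution $(Y_i,\mathcal H_i)$ for $r^{|Z_i|}$ colours, where

$$Z_i=Y_1\times\dots\times Y_{i-1}\times X_{i+1}\times\dots\times X_n.$$

Given $\gamma$, choose $\varphi_n,\dots,\varphi_1$ in turn. To choose $\varphi_i$, colour $y\in Y_i$ by the function on $Z_i$ with values

$$\gamma(y_1,\dots,y_{i-1},y,\varphi_{i+1}(x_{i+1}),\dots,\varphi_n(x_n)).$$

Then $\gamma(\varphi_1(x_1),\dots,\varphi_n(x_n))$ is unchanged when any one $x_i$ is replaced by an equivalent element. ∎

**Lemma 9.** *For each template $K$ and all $m,r$, there is an instance $J$ with the following property. For every $r$-colouring $\gamma$ of the $Q$-labelings of $J$, there is a rigid $f:J\to K[m]$ such that $\gamma(c\circ f)$ depends only on $\mathrm{sum}(c)$.*

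*Proof.* We use induction on $K$, and a single node is trivial. By passing to $r^{|Q|}$ colours, we may ignore the root label. For each child $k$, let $\Lambda_k$ be the set of summaries of labelings of $K_k[m]$. Let $m_k=m$ if $k$ is starred, and $m_k=1$ otherwise.

Lemmas 7 and 8 give lengths $n_k$ such that every colouring of $\prod_k\Lambda_k^{n_k}$ depends only on the lists after composition with suitable rigid surjections $g_k:[n_k]\to[m_k]$. For unstarred $k$, the identity is a solution, so we take $n_k=1$.

Next, apply the induction hypothesis and Lemma 8, with one factor for each pair $(k,i)$ with $i\le n_k$. Each factor is the set of labelings of $K_k[m]$, where labelings are equivalent if their summaries agree. This gives instances $J_{k,i}$ of $K_k$. Let $J$ have the $k$-family $J_{k,1},\dots,J_{k,n_k}$.

Given $\gamma$, we obtain rigid maps $f_{k,i}:J_{k,i}\to K_k[m]$ such that the colour of $(c_{k,i}\circ f_{k,i})_{k,i}$ depends only on the summaries of the $c_{k,i}$. This defines a colouring of $\prod_k\Lambda_k^{n_k}$, for which we choose the $g_k$. Together, the $g_k$ and $f_{k,i}$ form a rigid map $f:J\to K[m]$.

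Let $c$ label $K[m]$, and let $v_k$ be the word of summaries of its $k$-family. The colour of $c\circ f$ is that of $(v_k\circ g_k)_k$. It thus depends only on the lists of the $v_k$. ∎

### Proof of Theorem 2

*Seniority strategies suffice.* Suppose all instances are won. Fix $m$, and take $J$ from Lemma 9 with $r=|\mathcal U|$. The game on $J$ is a finite Büchi game, so the agent has a positional winning strategy (Zielonka 1998). Extend it to a colouring $\gamma$ of all labelings, and let $f$ be the map given by Lemma 9.

By the lifting argument of Lemma 2, the strategy $c\mapsto\gamma(c\circ f)$ wins on $K[m]$. It depends only on summaries, so some seniority strategy wins on $K[m]$.

There are finitely many seniority strategies, so one of them, $\sigma$, wins on $K[m]$ for infinitely many $m$. Let $I$ be any instance. By Lemma 6(3), there is a rigid map from one of these $K[m]$ to $I$. By Lemma 6(1), it lifts $\sigma$-plays on $I$ to $\sigma$-plays on $K[m]$. Hence $\sigma$ wins on $I$.

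*Testing a strategy.* It remains to decide whether a given $\sigma$ wins on all instances. For $R,R'\subseteq\Sigma_{Q^2}$, define

$$R;R'=\{\mathrm{sum}(a_0,a_2)\mid(a_0,a_1,a_2)\in\Sigma_{Q^3},\ \mathrm{sum}(a_0,a_1)\in R,\ \mathrm{sum}(a_1,a_2)\in R'\}.$$

Put $R^1=R$, $R^{n+1}=R^n;R$, and $R^+=\bigcup_{n\ge1}R^n$. The set $R^+$ is computable by iteration in the finite set $\Sigma_{Q^2}$. An *$R$-path* is a sequence $c_0,\dots,c_n$ of labelings of one instance, with $\mathrm{sum}(c_{i-1},c_i)\in R$ for all $i$.

We claim that $p\in R^n$ iff some $R$-path $c_0,\dots,c_n$ has $\mathrm{sum}(c_0,c_n)=p$. The case $n=1$ is clear.

For the step from right to left, use the summary of $(c_0,c_n,c_{n+1})$ as the witness. For the step from left to right, let $(a_0,a_1,a_2)$ witness $p\in R^n;R$. By induction, some $R$-path has $\mathrm{sum}(c_0,c_n)=\mathrm{sum}(a_0,a_1)$. Lemma 6(4) gives rigid maps with $(c_0,c_n)\circ f_1=(a_0,a_1)\circ f_2$. By Lemma 6(1),

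$$c_0\circ f_1,\ \dots,\ c_n\circ f_1,\ a_2\circ f_2$$

is the required path. This proves the claim.

Now let $R$ consist of the summaries of the pairs $(c,c')$ whose support lies in $M_{\sigma(\mathrm{sum}(c))}$. Let $R_0\subseteq R$ consist of those in which the root label of $c'$ is outside $B$. Since instances are finite, $\sigma$ loses on an instance iff that instance has an $R$-path from the initial labeling to a labeling on a nonempty $R_0$-cycle. We may take the path to be nonempty, by going around the cycle once.

Such an instance exists iff there are summaries $(a,a')\in R^+$ and $(b,b')\in R_0^+$ such that

$$a\text{ is the initial labeling},\qquad b=b',\qquad \mathrm{sum}(a')=\mathrm{sum}(b).$$

For necessity, take the summaries of the endpoints of the path and of the cycle. For sufficiency, the claim and Lemma 6(2) give a path from the initial labeling on one instance and a cycle on another. Apply Lemma 6(4) to the end of the path and the start of the cycle, and lift both to the resulting instance.

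The displayed condition is decidable. Testing all seniority strategies completes the proof. ∎

### Proof of Lemma 4

Define *unordered summaries* like summaries, but with sets in place of lists. They apply to labelings of $K[\infty]$, and their projections and supports are computable.

Consider the finite Büchi game whose positions are the unordered summaries over $Q$. After decision $u$ at position $a$, the environment picks an unordered summary over $Q^2$ with first projection $a$ and support in $M_u$. Play continues at its second projection. Every play on $K[\infty]$ projects to a play of this game. So if the agent wins the finite game, it wins on $K[\infty]$.

For the converse, call a labeling *saturated* if, in every starred family at every depth, each unordered summary that occurs does so infinitely often. The initial labeling is saturated. Suppose $c$ is saturated, and the first projection of $p$ is the unordered summary of $c$. We claim that some $c'$ makes $(c,c')$ saturated with unordered summary $p$.

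We construct $c'$ by induction on $K$. In a starred family, take the members with a given unordered summary $a$. Split them into infinite groups, one for each element of the corresponding set in $p$ that projects to $a$, and apply the induction hypothesis to each member. In an unstarred family, apply it directly.

The projection $c'$ is again saturated. Hence each move of the finite game can be realized on $K[\infty]$ as it is made. A winning strategy on $K[\infty]$ therefore yields one in the finite game. ∎

### Proof of Lemma 5

Finiteness and all four parts follow by induction on the height.

(1) If a child type occurs $j<N$ times, its occurrences match the $j$ unstarred copies. If it occurs at least $N$ times, then $N-1$ occurrences match the unstarred copies and the rest form the starred family. Conversely, every instance has the prescribed capped numbers.

(2) The tree $K_\tau[\infty]$ also has the prescribed capped numbers. For a child type with number below $N$, both covers use a bijection. For a child type with number $N$, they use surjections from a countably infinite set onto its occurrences in $T$, and from these onto $[N]$.

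(3) By induction, whether a child subtree of $T_0$ lies below a child subtree of $T$ depends only on the $N$-type of the latter. In the proof of Lemma 3, condition (i) selects at most $N$ children of $T$, and condition (ii) depends only on which types occur. Both are determined by $\tau$.

(4) Describe the type of an object by $\lambda_q(x)$ and one conjunct for each possible child type $\tau'$. This conjunct applies $\exists^{=j}y$ or $\exists^{\ge N}y$ to the conjunction of $\mathit{In}(y,x)$ with the description of $\tau'$. Alternating $x$ and $y$ keeps the formula in C². At the root, count the uncontained objects. If the root label is not $q_0$, let $\chi_\tau$ be false. ∎

### Proof of Theorem 3

By Lemma 2, the finite trees that are not won form an upward closed set. By Lemma 3, it is the upward closure of finitely many finite trees. Let $N$ bound the number of children of their nodes. By Lemma 5(3), the winner on a finite tree depends only on its $N$-type. By Lemma 5(1), all tests succeed for this $N$, so the algorithm terminates.

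Suppose it stops at $N$, and let $T$ be a finite tree of type $\tau$. If $\tau\in W$, then $T$ is an instance of $K_\tau$ and $\sigma_\tau$ wins on it. If $\tau\notin W$, then $K_\tau[1]$ is not won. Since $K_\tau[1]\sqsubseteq T$, neither is $T$.

Lemmas 1 and 5(4) transfer this to worlds. Finally, all finite models of $\mathcal D_0$ are won iff $\mathcal D_0\wedge\neg\chi$ has no finite model, which is decidable. ∎

### Proof of Theorem 4

Let $K$ be a template with root label $q_0$, and let $1\le m\le\infty$. Take a fresh unary predicate $P_k$ for each non-root node $k$. The sentence $\mathrm{Cov}_{K,m}$ says:

- The $P_k$ partition the objects, and $P_k$ implies $\lambda_q$ for the label $q$ of $k$.
- Every object directly inside a $P_k$-object belongs to $P_{k'}$ for some child $k'$ of $k$.
- For each child $k'$ of $k$, every $P_k$-object directly contains a $P_{k'}$-object, and at least $m$ of them if $k'$ is starred.
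- The last two conditions also hold for the root, whose contents are the uncontained objects.

This sentence is in C² for finite $m$, and uses $\exists^\infty$ for $m=\infty$.

A world $w$ of height at most $h$ has an expansion satisfying $\mathrm{Cov}_{K,m}$ iff $K[m]\sqsubseteq\mathrm{tree}(w)$. Indeed, a cover assigns to each object the template node of its image. Conversely, the predicates let us build a cover from the root down, mapping the $P_{k'}$-children of each node onto the $k'$-family of its image.

Call an $N$-type $\tau$ *possible* if $\mathcal D_0\wedge\chi_\tau$ has an infinite model. We search in parallel for two kinds of certificates:

- **Yes:** a number $N$ such that $K_\tau[\infty]$ is won for every possible $N$-type $\tau$.
- **No:** a template $K$ with root label $q_0$ such that $K[\infty]$ is not won and $\mathcal D_0\wedge\mathrm{Cov}_{K,\infty}$ has an infinite model.

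Both can be checked, by Lemma 4 and the decidability results in Section 3. A yes-certificate is sound by Lemmas 1, 2, and 5(2). A no-certificate is sound by Lemmas 1 and 2. It remains to show that one of them exists.

Suppose there is no yes-certificate. For each $N$, choose a possible $N$-type $\tau_N$ such that $T_N=K_{\tau_N}[\infty]$ is not won. By Lemma 3, there are $N_0<N_1<\cdots$ with $T_{N_0}\sqsubseteq T_{N_1}\sqsubseteq\cdots$. Put $K=K_{\tau_{N_0}}$.

Fix a finite $m$, and choose $i$ such that no node of $K[m]$ has more than $N_i$ children. We have

$$K[m]\sqsubseteq K[\infty]=T_{N_0}\sqsubseteq T_{N_i}.$$

By Lemma 5(2) and (3), every tree of type $\tau_{N_i}$ lies above $K[m]$. Since this type is possible, $\mathcal D_0\wedge\mathrm{Cov}_{K,m}$ has an infinite model.

The sentences $\mathrm{Cov}_{K,m}$ use the same predicates and grow stronger with $m$. By compactness and the Löwenheim–Skolem theorem, some countably infinite model of $\mathcal D_0$ satisfies them for all finite $m$. This model satisfies $\mathrm{Cov}_{K,\infty}$, so $K$ is a no-certificate. ∎

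### Proof of Proposition 1

(1) The first rack is never splashed and gains a clean dish in each round, so $\mathit{Done}$ is reached. With a single rack of $n$ dishes, the environment can force $n$ rounds.

(2) The environment always cleans exactly one dish in each washed rack. In the first round, it puts two racks in each lane. It then maintains the following invariant after each wash. The two washed racks are partly clean, at least one of them has exactly one clean dish, and the other two racks are entirely dirty.

In the next round, it puts one partly clean and one dirty rack in each lane. The two partly clean racks come from the same lane, and both contain clean and dirty dishes. So the support of this move does not depend on which of them goes where, and neither does the agent's next decision.

The environment can therefore pick a wash action from that decision in advance. It places a rack with exactly one clean dish in the corresponding lane. After the wash, the racks have $2,1,0,0$ clean dishes, which restores the invariant. The play continues forever without reaching a final configuration.

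(3) For each $n\ge1$, the world with infinitely many racks of $n$ dishes each is won by following one rack. Suppose a first-order sentence defined the won worlds. By compactness, it would hold in a countably infinite model of the initial theory in which every rack has infinitely many dishes. The environment wins there by cleaning one dish per washed rack in each round, a contradiction. ∎
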